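\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qp}{\widehat q_{\mathrm{pool}}}
\newcommand{\qs}{\widehat q_{\mathrm{sep}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Spurious Pooled Fit of Intercept-Shifted Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small placebo gaps are read as evidence for weighted parallel trends. Guggisberg (2025) studies their sampling error when the number of free weights, $(N_0-1)J$, is $o(L/\log L)$, with $N_0$ donors, $J$ treated units and $L$ pre-treatment periods. This paper finds where the minimised pooled gap stops measuring its population counterpart. Outcomes follow a two-way model with independent, homoskedastic, sub-exponential shocks, and each synthetic control has at least $m$ effective donors. With a common window length, the ratio of the sample minimum to the population minimum tends to $(1-\sqrt\omega)_+$, where $\omega=\lim 2J\log(N_0/m)/L$. If $\omega>1$, the fitted placebo plot is exactly zero with probability tending to one. With unequal windows, an explicit recursion gives the fitted plot and, for Gaussian shocks, the sharp threshold for exact fit. The limits require $N_0/m$ and $J$ to outgrow logarithms of the panel size, cohorts that are not too large, and enough never-treated donors.
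\end{abstract}

\section{Introduction}

Synthetic controls \citep{adh} are judged largely by their pre-treatment fit. Under staggered adoption, \citet{bfr} measure this fit both unit by unit and for the average treated unit in event time. The second measure, the \emph{pooled imbalance}, is the root mean square of the usual placebo plot. \citet{gugg} studies their intercept-shifted estimator under weighted parallel trends and sub-exponential shocks. That paper recommends checking placebo gaps and requiring at least four effective donors. To pass from sample to population imbalance, its Lemma~1 uses the growth condition
\begin{equation}\label{eq:source}
(N_0-1)J=o(L_{\max}/\log L_{\max}).
\end{equation}

The conclusion of that lemma is an additive $o_p(1)$ bound. Under parallel trends, however, the smallest population pooled imbalance is itself of order $J^{-1/2}$. For use as a diagnostic, what matters is the \emph{ratio} of the fitted imbalance to the population minimum. This paper computes the limit of that ratio when the donors follow a two-way model, so that they differ only by intercepts and noise.

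Under the growth conditions of Section~\ref{sec:assump} and with a common window length $L$, the ratio tends to one if and only if $J\log(N_0/m)=o(L)$. For this purpose \eqref{eq:source} can therefore be relaxed exponentially in the number of donors, but its linear dependence on $J$ cannot be improved. Below $L=2J\log(N_0/m)$ the pooled fit becomes exact. The constant $2$ is the same for all homoskedastic sub-exponential shocks. Exact fit can occur with far fewer donors than periods, and it can erase a real pre-trend.

Several papers point in the same direction. \citet{bfr} allow for overfitting through a term of order $\sqrt{\log(NJ)/L}$ in their factor-model bound, and \citet{hirshberg} gives upper bounds that are logarithmic in the number of donors for one treated series. \citet{av} and \citet{pickett} examine by simulation how good fit can mislead. \citet{liu} and \citet{bai} develop inference when convex weights reproduce population trends.

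Mathematically, the closest work asks which points lie in the convex hull of independent random vectors \citep{dfm,lprt,kz}. The scale $J\log N_0/L$ is also the rate of a sparse regression code, which approximates a vector using one column from each of $J$ independent Gaussian dictionaries \citep{vst}. Here the $J$ dictionaries are overlapping shifts of the \emph{same} donor series, their lengths may differ, and exact equality is required. To the author's knowledge, no earlier work provides (i) a finite-sample condition for exact pooled fit with dispersed weights (Theorem~\ref{thm:fit}), (ii) the limit of the fitted placebo plot (Theorem~\ref{thm:law}), or (iii) the threshold for a general adoption calendar (Theorem~\ref{thm:threshold}).

\section{Setup and notation}

There are $N$ units and $T$ periods. Units $j=1,\dots,J$ adopt at fixed dates $T_1\le\dots\le T_J\le T$, and the other $N_\infty$ units are never treated. At most $n_*$ treated units share a date. The donor pool $\mathcal D_j$ contains all never-treated units and may contain any units with $T_i>T_j$. Let $N_0=\max_j|\mathcal D_j|$.

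For $1\le m\le N_\infty$, let $\Delta_m$ be the set of matrices $\Gamma=(w_{ij})$ whose $j$th column is a probability vector on $\mathcal D_j$ with $\sum_iw_{ij}^2\le1/m$. This is the dispersion bound of \citet{gugg}, with $c=1/m$. Put
\[
a=\sqrt{2\log(N_0/m)},\qquad h=\log(NT).
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\paragraph{Windows.}
Unit $j$ is fitted on its last $L_j=\min(T_j-1,L)\ge2$ pre-treatment periods. The choice $L=\infty$ gives the full windows of \citet{gugg}. A cap $L<T_1$ gives a \emph{common window} length.

Let $P_j:\R^T\to\R^{L_J}$ list the lags, so that $(P_jv)_\ell=v_{T_j-\ell}$ for $\ell\le L_j$ and zero otherwise. Let $V_j\subset\R^{L_J}$ consist of the vectors that are supported on the first $L_j$ lags and sum to zero. Write $\Pi_j$ for the orthogonal projection onto $V_j$, and $X_j=\Pi_jP_j$. The spaces $V_j$ are nested. With $\Pi_0=0$ and $L_0=1$, define
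\[
B_j=\Pi_j-\Pi_{j-1},\qquad d_j=\operatorname{rank}B_j=L_j-L_{j-1},\qquad J_j=J-j+1.
\]

\paragraph{Imbalance.}
Let $Y_i\in\R^T$ be the untreated outcome series of unit $i$. The pooled placebo path and the pooled imbalance are
\[
e(\Gamma)=\sum_jX_j\Bigl(Y_j-\sum_iw_{ij}Y_i\Bigr),\qquad
\qp(\Gamma)=\frac{\|e(\Gamma)\|}{J\sqrt{L_J}}.
\]
The population version is $q_{\mathrm{pool}}^2(\Gamma)=\E\,\qp^{\,2}(\Gamma)$. The separate imbalance is
\[
\qs^{\,2}(\Gamma)=\frac1J\sum_j\frac1{L_j}\Bigl\|X_j\Bigl(Y_j-\sum_iw_{ij}Y_i\Bigr)\Bigr\|^2 .
\]
Write $\hat e$ for the path at a minimiser of $\qp$ over $\Delta_m$. Write $e^{\mathrm{DiD}}$ for the difference-in-differences path, which uses uniform weights on the never-treated units.

The projection $\Pi_j$ is the intercept shift of \citet{bfr}. \citet{gugg} writes the imbalance in levels. If all unit intercepts are equal, the three theorems and their proofs also apply in levels, with $V_j=\R^{L_j}$ and $L_0=0$.

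\section{Assumptions}\label{sec:assump}

Theorem~\ref{thm:fit} uses Assumption~\ref{a:shocks}. Theorem~\ref{thm:threshold} uses Assumptions~\ref{a:shocks}--\ref{a:scheme}, and Theorem~\ref{thm:law} uses all four. Outcomes are measured in units of the shock standard deviation.

\begin{assump}[Shocks]\label{a:shocks}
There is no anticipation or interference, and $Y_{it}=\mu_{it}+\eps_{it}$ with $\mu_{it}$ nonrandom. The $\eps_{it}$ are independent with mean zero and variance one, and $\E e^{|\eps_{it}|/\kappa}\le2$ for a fixed $\kappa$.
\end{assump}

\begin{assump}[Two-way donors]\label{a:twoway}
Every unit that belongs to a donor pool has $\mu_{it}=\alpha_i+\delta_t$.
\end{assump}

Put $\xi_{ij}=X_j\eps_i$, and let $b=\sum_jX_j(\mu_j-\delta)$ be the pooled pre-trend of the treated units. Then
\[
e(\Gamma)=y-\sum_{i,j}w_{ij}\xi_{ij},\qquad y=b+\sum_j\xi_{jj}.
\]
\emph{Parallel trends} will mean that all units follow the two-way model. In that case $b=0$, and weighted parallel trends holds at all dates for every $\Gamma$.

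\begin{assump}[Asymptotic scheme]\label{a:scheme}
$a\to\infty$ and
\[
\log h+\log(N_0/N_\infty)+\log(1+n_*/m)=o(a^2).
\]
\end{assump}

This holds, for example, if $m$ and the cohort sizes are bounded, a fixed share of the donors is never treated, and $N_0$ grows like any positive power of $NT$. The spacing of the adoption dates is otherwise unrestricted.

\begin{assump}[Many treated units]\label{a:many}
$J/h^2\to\infty$ and $\|b\|_\infty=o(J)$.
\end{assump}

\section{Results}

Theorem~\ref{thm:fit} shows how much a pool of pure-noise donors can reproduce. Theorems~\ref{thm:law} and~\ref{thm:threshold} show that, to first order, no weights do better. Proofs are in the appendix.

\begin{thm}[Finite-sample exact fit]\label{thm:fit}
Under Assumption~\ref{a:shocks}, for every $\eta\in(0,1)$ there is $C=C(\eta,\kappa)$ with the following property. Let $v_j\in V_j$ be nonrandom with $\|v_j\|\le\theta$. Unless the shocks are Gaussian, suppose also that $\|v_j\|_\infty\le1/C$. If
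\begin{equation}\label{eq:size}
N_\infty\ge Ch^C(m+\Lambda)\,e^{(1+\eta)\theta^2/2},\qquad \Lambda=n_*\sum_j\frac{d_j}{J_j},
\end{equation}
then with probability at least $1-\eta$ some $\Gamma\in\Delta_m$, supported on the never-treated units, satisfies $\sum_{i,j}w_{ij}\xi_{ij}=\sum_jv_j$.
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item When $\Lambda$ is moderate, each treated unit can remove a vector of length almost $a$ from the pooled path. Only the sum is matched. An individual $v_j$ need not lie in the convex hull, or even the span, of its donors' paths.
\item With distinct dates and a common window, $\Lambda<L/J$. With simultaneous adoption, $\Lambda=L_J-1$. Some such cost is necessary: with one adoption date, Gaussian shocks and $N_0<L_J$, exact fit has probability zero by a dimension count.
\end{enumerate}

The part of a path that cannot be removed is given by a recursion. For $x\in[0,\infty)^J$ and $\theta>0$, set $r_0=0$ and
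\begin{equation}\label{eq:rec}
p_j=\sqrt{r_{j-1}^2+x_j},\qquad r_j=(p_j-\theta)_+,\qquad \phi_j=r_j/p_j,
\end{equation}
with $0/0=0$. Define
\[
r(x,\theta)=r_J,\qquad c_j=\phi_j\cdots\phi_J,\qquad \Phi=\sum_jc_jB_j,
\]
and let $\theta^*(x)=\inf\{\theta:r(x,\theta)=0\}$. Part (a) of the next lemma is the proximal formula for nested group norms of \citet{jenatton}.

\begin{lemma}[The recursion]\label{lem:rec}\mbox{}
\begin{enumerate}[(a)]
\item If $z\in V_J$ has $\|B_jz\|^2=x_j$ for all $j$, then $z=\Phi z+\sum_jv_j$ with $v_j\in V_j$ and $\|v_j\|\le\theta$. The distance from $z$ to the set of all such sums is $\|\Phi z\|=r(x,\theta)$.
\item Let $s_j^2=\sum_{g\le j}c_g^2x_g$ and $\Omega=\sum_js_j$. Then
\[
\sum_jc_jx_j=r(x,\theta)^2+\theta\Omega,\qquad c_j\le\frac{\Omega}{\theta J_j^2}.
\]
\item If $t\ge0$ and $\sum_{g\ge j}x'_g\le t+\sum_{g\ge j}x_g$ for all $j$, then $r(x',\theta)^2\le r(x,\theta)^2+t$.
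\item $\theta^*(x+x')\le\theta^*(x)+\theta^*(x')$, and
\[
\theta^*(x)^2\le\sum_jx_j/J_j^2\le(1+\log J)^2\theta^*(x)^2 .
\]
\end{enumerate}
\end{lemma}

From now on $x$ denotes the expected block energies of $y$:
\[
x_j=\E\|B_jy\|^2=\|B_jb\|^2+J_jd_j,\qquad \rho^2=\sum_jx_j=\E\|y\|^2 .
\]

\begin{thm}[Limit of the fitted placebo plot]\label{thm:law}
Adopt Assumptions~\ref{a:shocks}--\ref{a:many}, and compute $\Phi$ from $x$ with $\theta=a$. Then
\[
\|\hat e-\Phi e^{\mathrm{DiD}}\|=o_p(\rho+Ja),\qquad \|\hat e\|=r(x,a)+o_p(\rho+Ja).
\]
With a common window, $\Phi$ is multiplication by $(1-Ja/\rho)_+$ on $V_J$. In that case $\Pr(\hat e=0)\to1$ if $\limsup\rho/(Ja)<1$.
\end{thm}

To first order, the fitted plot is thus the difference-in-differences plot shrunk towards zero by nonrandom factors.

\begin{cor}[Sharp growth condition]\label{cor:ratio}
Adopt Assumptions~\ref{a:shocks}--\ref{a:many}, parallel trends and a common window. If $2J\log(N_0/m)/L\to\omega\in[0,\infty]$, then
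\[
\frac{\min_{\Gamma\in\Delta_m}\qp(\Gamma)}{\min_{\Gamma\in\Delta_m}q_{\mathrm{pool}}(\Gamma)}\xrightarrow{\;p\;}(1-\sqrt\omega)_+ .
\]
Moreover, $\Pr(\hat e=0)$ tends to one if $\omega>1$ and to zero if $\omega<1$.
\end{cor}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item If $\omega>0$, then $\sup_\Gamma|\qp/q_{\mathrm{pool}}-1|\ge\min(1,\sqrt\omega)-o_p(1)$. No ratio version of Lemma~1 of \citet{gugg} can hold in this range. The additive statement is not contradicted.
\item Take $J=L$ consecutive adoption dates, $T=2L$, $m=4$, and only $\lceil L^{0.01}\rceil$ donors, all never treated. The pooled fit is exact with probability tending to one.
\end{enumerate}

\begin{example}[An erased pre-trend]\label{ex:trend}
Keep the growth conditions of Corollary~\ref{cor:ratio}, with $1<\omega<\infty$ and only never-treated donors. Give the treated units an extra slope,
\[
\mu_{jt}=\alpha_j+\delta_t+\beta t,\qquad \beta=\frac{2z}{L\sqrt J},
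\]
where $z>0$ is fixed. For any weights, this adds $\beta(L+1)/2\sim z/\sqrt J$ to the intercept-shifted estimate at event time zero. That is $z$ standard deviations of the average treated shock.

Here $\|b\|^2\sim JLz^2/3$ and $\|b\|_\infty=O(\sqrt J)$. By Theorem~\ref{thm:law}, the probability of an exactly flat fitted plot tends to one if $z^2<3(\omega-1)$, and to zero if $z^2>3(\omega-1)$. The unfitted plot reveals the trend in both cases. Its component along $b$ is $\|b\|+O_p(\sqrt J+J/\sqrt{N_\infty})$, and $\|b\|$ has order $Ja$.
\end{example}

For Gaussian shocks, the threshold for exact fit can be found for unequal windows too.

\begin{thm}[Threshold for a general calendar]\label{thm:threshold}
Adopt Assumptions~\ref{a:shocks}--\ref{a:scheme}, parallel trends and Gaussian shocks. Let $a^*=\theta^*(J_1d_1,\dots,J_Jd_J)$, which depends only on the windows.
\begin{enumerate}[(a)]
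\item If $\limsup a^*/a<1$, then $\Pr(\hat e=0)\to1$.
\item If $\liminf a^*/a>1$, then $\Pr(\hat e=0)\to0$.
\end{enumerate}
\end{thm}

\begin{example}[Evenly spaced adoption]\label{ex:even}
Let one unit adopt every $s\ge1$ periods, use full windows, and put $\ell_0=(L_1-1)/J$. As $J\to\infty$, uniformly in $s$ and $L_1$,
\[
(a^*)^2\sim\begin{cases}2s,&\ell_0\le s/2,\\ (\ell_0+s/2)^2/\ell_0,&\ell_0>s/2.\end{cases}
\]
Suppose the first window is at most half as long as the roll-out. In the setting of Theorem~\ref{thm:threshold}, the fit is then exact when the spacing $s$ is below $\log(N_0/m)$, and this boundary is sharp to first order.
\end{example}

Exact pooled fit does not show up as a deterioration of the separate fit.

\begin{cor}[No cost in separate imbalance]\label{cor:sep}
Suppose $L_1/h^5\to\infty$, and adopt the hypotheses of Theorem~\ref{thm:threshold}(a) or those of Corollary~\ref{cor:ratio} with $\omega>1$. With probability tending to one, some $\Gamma\in\Delta_m$ has
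\[
\qp(\Gamma)=0\quad\text{and}\quad\qs(\Gamma)=(1+o_p(1))\min_{\Delta_m}\qs .
\]
\end{cor}

\paragraph{Remark.}
\citet{bfr} divide each imbalance by its value at the minimiser of $\qs$, and combine the squared ratios with weights $\nu$ and $1-\nu$. The separate ratio is always at least one. In the setting of Corollary~\ref{cor:sep} and without a ridge penalty, the pooled ratio at their solution therefore tends to zero for \emph{every} fixed $\nu\in(0,1]$. No such claim is made for the unnormalised objective of \citet{gugg} at a fixed $\nu<1$.

\section{Practical diagnostics}

Both $a$ and $a^*$ can be computed before outcomes are seen. If $a$ is comparable to $a^*$ or larger, a small fitted pooled gap may reflect only the flexibility of the weights. The effective-donor requirement enters through $\log(N_0/m)$, so the rule $m\ge4$ leaves the threshold unchanged to first order. Example~\ref{ex:trend} suggests reporting the placebo plot for pre-specified weights next to the fitted one. The formulas are first-order approximations in $\log(N_0/m)$. In a small panel, a safer benchmark is to refit the weights on simulated noise with the actual calendar.

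\section{Conclusion}

For two-way donors and under the stated growth conditions, pooled synthetic controls behave as if each treated unit could cancel a vector of length $\sqrt{2\log(N_0/m)}$. This determines the fitted placebo plot, the condition under which its size is informative, and the threshold at which it vanishes. Sharp constants for bounded donor pools, for large cohorts, and for donors with heterogeneous trends are not obtained here.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Constants $C$ may change from line to line and depend only on $\kappa$ unless stated otherwise. Three standard facts are used for a vector $\eps$ with entries as in Assumption~\ref{a:shocks} \citep[for background see][Chapter~2]{vershynin}.
\begin{itemize}
\item The linear form $\ip t\eps$ has sub-exponential norm at most $C\|t\|$.
\item $\Var(\eps^\top M\eps)\le C\|M\|_F^2$, because fourth moments are bounded.
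\item For $\gamma\in(0,1)$ there is $t_\gamma\in(0,1/(4\kappa)]$, depending only on $\gamma$ and $\kappa$, such that the cumulant generating function $\psi$ of every entry has $|\psi''-1|\le\gamma$ on $[-t_\gamma,t_\gamma]$.
\end{itemize}

Let $D=\sum_j\Pi_j=\sum_jJ_jB_j$, viewed as an invertible map on $V_J$. Then $X_jX_j^\top=\Pi_j$, $\operatorname{Cov}(y)=D$, $\|D^{-1}\Pi_j\|\le1/J_j$ and $\Lambda=n_*\tr D^{-1}$.

Call $A$ \emph{monotone} if $A=\sum_{g\le j}c_gB_g$ with $0\le c_1\le\dots\le c_j$. Summation by parts over the nonzero blocks writes $A=\sum_g\beta_g\Pi_g$ with $\sum_g|\beta_g|\le2\|A\|$. The nonzero off-diagonal entries of $\Pi_g$ equal $-1/L_g$. A monotone matrix therefore has two properties.
\begin{itemize}
\item[(M1)] Along any diagonal other than the main one, its absolute entries sum to at most $2\|A\|$.
\item[(M2)] Its absolute row sums are at most $4\|A\|$. Hence the entrywise absolute value $|A|$ has spectral norm at most $4\|A\|$.
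\end{itemize}

The diagonal entries of $P_j^\top AP_{j'}$ are taken from the diagonal of $A$ with offset $T_j-T_{j'}$. In particular, $\tr(X_j^\top X_{j'})\le0$ when $T_j\ne T_{j'}$. If $\bar\eps$ is the average never-treated shock series, it follows that for any set $I$ of treated units
\begin{equation}\label{eq:unif}
\E\Bigl\|\sum_{j\in I}X_j\bar\eps\Bigr\|^2\le\frac{n_*\tr D}{N_\infty}\le\frac{n_*\rho^2}{N_\infty}.
\end{equation}
Assumption~\ref{a:scheme} implies $n_*/N_\infty\to0$.

The next lemma controls the dependence created by overlapping windows.

\begin{lemma}\label{lem:var}
Let $\eps\in\R^T$ and $g_1,\dots,g_J\in\R$ be random. Suppose that for each pair $j,j'$ there is a nonnegative vector $\lambda$ with $\|\lambda\|\le\beta$ and
\[
|\E[\eps_s\eps_tg_jg_{j'}]|\le K(1\{s=t\}+\lambda_s\lambda_t)\quad\text{for all }s,t.
\]
Then $\E\|D^{-1}\sum_jg_jX_j\eps\|^2\le CK\{\Lambda+(1+\beta^2)h\}$.
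\end{lemma}

\begin{proof}
For $j\le j'$, the $(j,j')$ term of the square is $\E[g_jg_{j'}\eps^\top P_j^\top AP_{j'}\eps]$ with $A=\Pi_jD^{-2}$. This matrix is monotone and $\|A\|\le J_j^{-2}$. By (M1) and (M2), the term is at most
\[
K\bigl\{1\{T_j=T_{j'}\}\tr(\Pi_jD^{-2})+(2+4\beta^2)J_j^{-2}\bigr\}.
\]
Over all ordered pairs, the traces sum to at most $n_*\tr D^{-1}=\Lambda$. The factors $J_{\min(j,j')}^{-2}$ sum to at most $2\sum_jJ_j^{-1}\le Ch$.
\end{proof}

\subsection{Theorem \ref{thm:fit}}

Half of the donors are weighted by a truncated exponential tilt, as in Cram\'er's change of measure, and match the target approximately. The others remove the error in independent batches, following the idea of the golfing scheme of \citet{gross}.

\begin{proof}
Here constants may also depend on $\eta$. Put
\[
\gamma=\eta/20,\quad R=\lceil C_1h\rceil,\quad \tau=\frac1{C_2h^2},\quad H=(C_3h)^{C_3},\quad K=He^{(1+\eta)\theta^2/2}.
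\]
The constants $C_1,C_2,C_3$ and the constant in \eqref{eq:size} are taken sufficiently large, in that order. Note that \eqref{eq:size} implies $\theta^2\le2h$. Split the never-treated units into a main group of $n_1=\lfloor N_\infty/2\rfloor$ units and batches $k=0,\dots,R$, each of $n_2=\lfloor N_\infty/(4R+4)\rfloor$ pairs.

\paragraph{Step 1 (Tilting one donor).}
Fix a main donor with shock series $\eps$ and cumulant generating functions $\psi_s$. Let $\tilde v_j=P_j^\top v_j/(1-2\gamma)$, and choose $t_j\in\R^T$ with $\psi_s'(t_{js})=\tilde v_{js}$. For Gaussian shocks, $t_j=\tilde v_j$. Otherwise require $\|v_j\|_\infty\le t_\gamma/2$. A solution then exists with $|t_{js}|\le|\tilde v_{js}|/(1-\gamma)$ and $(1+\gamma)|t_{js}|\le t_\gamma$. Define
\[
Z_j=\exp\Bigl\{\ip{t_j}\eps-\sum_s\psi_s(t_{js})\Bigr\},\qquad g_j=\frac{Z_j}{1+Z_j/K}.
\]
Then $\E Z_j=1$, $\E[Z_j\eps]=\tilde v_j$ and $0<g_j\le\min(Z_j,K)$.

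Since $\psi_s''\le1+\gamma$ on the relevant interval,
\begin{align*}
\psi_s((1+\gamma)t)-(1+\gamma)\psi_s(t)
&=(1+\gamma)t\int_0^1\{\psi_s'((1+\gamma)ut)-\psi_s'(ut)\}\,du\\
&\le\gamma(1+\gamma)^2t^2/2 .
\end{align*}
Also $(1+\gamma)^2(1-\gamma)^{-2}(1-2\gamma)^{-2}\le1+\eta$. Hence $\E Z_j^{1+\gamma}\le e^{\gamma(1+\eta)\theta^2/2}$.

The function $f_j=1-g_j/Z_j$ lies in $[0,1]$ and is at most $(Z_j/K)^\gamma$. Therefore $\E[Z_jf_j^2]\le H^{-\gamma}$. Under the tilted law, the coordinates of $\eps$ are independent with mean $\tilde v_j$ and variances at most two. For a unit vector $u$, Cauchy--Schwarz gives
\[
|\E[Z_jf_j\ip u\eps]|\le(2+\|\tilde v_j\|^2)^{1/2}H^{-\gamma/2}.
\]
Thus
\begin{equation}\label{eq:bias}
\|\E[g_j\eps]-\tilde v_j\|\le C\sqrt h\,H^{-\gamma/2}.
\end{equation}

\paragraph{Step 2 (Cross moments).}
Let $F=g_jg_{j'}$ and $\lambda_s=|t_{js}|+|t_{j's}|$. Then $\E F\le K$ and $\|\lambda\|\le C\sqrt h$. Each $g_j$ is a scaled logistic function of $\ip{t_j}\eps$, and such a function dominates its first two derivatives in absolute value. Consequently
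\[
|\partial_sF|\le\lambda_sF,\qquad|\partial_s\partial_tF|\le\lambda_s\lambda_tF.
\]
The claim is that
\begin{equation}\label{eq:cross}
|\E[\eps_s\eps_tF]|\le CK(1\{s=t\}+\lambda_s\lambda_t).
\end{equation}
For Gaussian shocks, this follows from $\E[\eps_s\eps_tF]=1\{s=t\}\E F+\E\partial_s\partial_tF$.

In the other case $\lambda_s\le1/(2\kappa)$. For $s\ne t$, let $F^0$ be $F$ with $\eps_s$ and $\eps_t$ set to zero. The ratio $F/F^0$ lies between $e^{\pm(\lambda_s|\eps_s|+\lambda_t|\eps_t|)}$, so $\E F^0\le C\E F$. By independence and zero means, $\E[\eps_s\eps_tF]$ is unchanged when $F$ is replaced by
\[
F-F|_{\eps_s=0}-F|_{\eps_t=0}+F^0 .
\]
This double difference is at most $|\eps_s\eps_t|\lambda_s\lambda_tF^0e^{\lambda_s|\eps_s|+\lambda_t|\eps_t|}$ in absolute value. Taking expectations proves \eqref{eq:cross} for $s\neq t$. For $s=t$, use $F\le e^{\lambda_s|\eps_s|}F|_{\eps_s=0}$ in the same way.

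\paragraph{Step 3 (Approximate fit).}
Write $g_{ij}$ for the variable $g_j$ of main donor $i$, and set $w_{ij}=(1-2\gamma)g_{ij}/n_1$. By Chernoff's bound, all $J$ averages $n_1^{-1}\sum_ig_{ij}$ are at most $1+\gamma$, except with probability $Je^{-\gamma^2n_1/(3K)}$.

In every column, reserve mass $\pi_k=\gamma2^{-k}$ for batch $k\ge1$. On the preceding event the remaining mass is nonnegative, because $(1-2\gamma)(1+\gamma)\le1-\gamma$. Spread it uniformly over batch $0$. Let
\[
e_0=D^{-1}\Bigl(\sum_jv_j-\sum_j\ \sum_{i\text{ in the main group or batch }0}w_{ij}\xi_{ij}\Bigr).
\]
By \eqref{eq:bias}, \eqref{eq:cross}, Lemma~\ref{lem:var} and independence across donors, the part of $e_0$ that excludes batch $0$ has root mean square at most
\[
Ch^{3/2}H^{-\gamma/2}+C\{K(\Lambda+h^2)/n_1\}^{1/2}.
\]
Conditionally on the main group, Lemma~\ref{lem:var} with constant $g_j\in[0,1]$ bounds the root mean square of the batch-$0$ part by $C\{(\Lambda+h)/n_2\}^{1/2}$. By the choice of constants, with probability at least $1-\eta/2$ these weights are nonnegative and $\|e_0\|\le\tau$. Condition on such an outcome.

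\paragraph{Step 4 (Removing the error).}
Let a pair $p$ in batch $k\ge1$ have shocks $\eps_p^\pm$, and put $\tilde\eps_p=(\eps_p^+-\eps_p^-)/\sqrt2$. For $u_k\in V_J$, give its two members the weights
\begin{equation}\label{eq:pair}
w^\pm_{pj}=\frac{\pi_k}{2n_2}\pm\frac{\ip{X_j\tilde\eps_p}{u_k}}{\sqrt2\,n_2}.
\end{equation}
The batch has mass $\pi_k$ in every column. Its contribution to $D^{-1}\sum w_{ij}\xi_{ij}$ is $\pi_kz_k+(I-Q_k)u_k$, where
\[
z_k=D^{-1}\sum_jX_j\bar\eps_k,\qquad
Q_k=I-\frac1{n_2}\sum_{p,j}D^{-1}X_j\tilde\eps_p\tilde\eps_p^\top X_j^\top,
\]
and $\bar\eps_k$ is the batch average.

On $V_J$ one has $\E Q_k=0$. For a unit vector $u$, the variables $g_j=\ip{X_j^\top u}{\tilde\eps_p}$ satisfy Lemma~\ref{lem:var} with a constant in place of $K$ and with $\lambda=|X_j^\top u|+|X_{j'}^\top u|$. Since $C(\Lambda+h)/n_2\le\tau^2$,
\[
\E\|Q_ku\|^2\le\tau^2\|u\|^2\quad\text{for each fixed }u\in V_J,\qquad \E\|z_k\|^2\le\tau^2 .
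\]
Define $e_k=Q_ke_{k-1}-\pi_kz_k$ and $M_k=Q_k\cdots Q_1$, with $M_0=I$. Because the batches are independent and $\tau\le1/4$, induction gives
\[
(\E\|e_k\|^2)^{1/2}\le2\tau2^{-k},\qquad \E\|M_k\|_F^2\le T16^{-k}.
\]
By Markov's inequality and the sub-exponential tail bound, with probability at least $1-\eta/2$ the following hold for all $k$, all $j$ and all pairs $p$ in batch $k$:
\begin{gather*}
\|e_k\|\le\sqrt\tau\,2^{-k},\qquad\|M_k\|\le C\sqrt T\,2^{-k},\\
|\ip{X_j\tilde\eps_p}{e_{k-1}}|\le Ch\|e_{k-1}\|,\qquad\|\tilde\eps_p\|\le Ch\sqrt T .
\end{gather*}
The first bound fails with probability at most $4R\tau$. The third uses the independence of $e_{k-1}$ and batch $k$.

For large $C_1$, $\|M_R\|\le1/2$. Choose
\[
u_k=e_{k-1}+M_{k-1}(I-M_R)^{-1}e_R .
\]
The contributions of batches $1,\dots,R$ then telescope:
\[
\sum_k\{\pi_kz_k+(I-Q_k)u_k\}=(e_0-e_R)+(I-M_R)(I-M_R)^{-1}e_R=e_0 .
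\]
The fit is therefore exact.

\paragraph{Step 5 (Feasibility).}
The same bounds give
\[
|\ip{X_j\tilde\eps_p}{u_k}|\le C2^{-k}(h\sqrt\tau+hT2^{-R})\le\pi_k/2 .
\]
So the weights \eqref{eq:pair} lie in $[0,1/n_2]$. Every column sums to one, and by \eqref{eq:size} every weight is at most $\max(K/n_1,1/n_2)\le1/m$. Hence $\Gamma\in\Delta_m$.
\end{proof}

The following consequence will be used conditionally on the treated units' shocks, which are independent of the never-treated shocks.
\begin{itemize}
\item[(F)] Fix $\eta\in(0,1)$. Suppose Assumption~\ref{a:scheme} holds, $\Lambda=O(n_*a^2h^2)$ and $\max_j\|v_j\|\le(1-\eta)a$. Suppose also that the shocks are Gaussian or $\max_j\|v_j\|_\infty\to0$. Then $\sum_jv_j$ is reproduced exactly with probability tending to one.
\end{itemize}
Indeed, $N_\infty=me^{a^2/2-o(a^2)}$. For any fixed accuracy parameter $\eta'\le\eta$, the right side of \eqref{eq:size} is at most $me^{(1-\eta)a^2/2+o(a^2)}$.

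\subsection{Lemma \ref{lem:rec}}

\begin{proof}
\emph{(a)} Set $z_0=0$ and
\[
z_j=\phi_j(z_{j-1}+B_jz),\qquad v_j=(1-\phi_j)(z_{j-1}+B_jz).
\]
By orthogonality, $\|z_j\|=r_j$ and $\|v_j\|\le\theta$. Moreover
\begin{equation}\label{eq:partial}
\sum_{g\le j}v_g=\Pi_jz-z_j,\qquad z_j=\sum_{g\le j}\phi_g\cdots\phi_jB_gz .
\end{equation}
In particular $z_J=\Phi z$ and $\Pi_jz_J=c_{j+1}z_j$, where $c_{J+1}=1$. If $z_j\ne0$, then $v_j=\theta z_j/\|z_j\|$. Hence $\ip{z_J}{v_j}=\theta\|\Pi_jz_J\|=\theta s_j$, and
\begin{equation}\label{eq:kkt}
\ip{z_J}z=r_J^2+\theta\Omega .
\end{equation}
Any admissible $v'_j$ has $\ip{z_J}{v_j'}\le\theta s_j$. Thus $\ip{z_J}{z-\sum_jv_j'}\ge r_J^2$, which proves the distance claim.

This argument uses only that the spaces are nested. For (b) and (d), one may therefore take $V_j=\R^j$ and $z=(\sqrt{x_j})_j$.

\emph{(b)} The identity is \eqref{eq:kkt}. If $c_j>0$, then for all $g\ge j$ one has $s_g=c_{g+1}r_g=c_gp_g>0$ and $p_g-r_g=\theta$. It follows that $1/c_g-1/c_{g+1}=\theta/s_g$. By Cauchy--Schwarz,
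\[
1/c_j\ge\theta\sum_{g\ge j}1/s_g\ge\theta J_j^2/\Omega .
\]

\emph{(c)} Put $t_j=t+\sum_{g>j}(x_g-x_g')\ge0$. The map $q\mapsto(\sqrt q-\theta)_+^2$ is nondecreasing and $1$-Lipschitz. If $(r'_{j-1})^2\le r_{j-1}^2+t_{j-1}$, then $(p_j')^2\le p_j^2+t_j$, and so $(r_j')^2\le r_j^2+t_j$. Induction up to $j=J$ proves the claim.

\emph{(d)} By (a), $\theta^*(x)=\min\{\max_j\|v_j\|:v_j\in V_j,\ \sum_jv_j=z\}$. This is a norm of $z$, and it is nondecreasing in $x$. Subadditivity follows from $\sqrt{x_j+x'_j}\le\sqrt{x_j}+\sqrt{x'_j}$.

Next, $\|D^{-1}z\|^2=\sum_jx_j/J_j^2$. The choice $v_j=\Pi_jD^{-1}z$ gives $\theta^*(x)\le\|D^{-1}z\|$. An optimal choice gives $\|D^{-1}z\|\le\theta^*(x)\sum_j1/J_j$.
\end{proof}

\subsection{Theorem \ref{thm:law}}

The next lemma limits what any weights can do, including weights on not-yet-treated units.

\begin{lemma}\label{lem:dual}
Adopt Assumptions~\ref{a:shocks}--\ref{a:twoway}, and let $a\ge1$ and $\gamma\in(0,1)$. Let $\Phi=\sum_jc_jB_j$ be nonrandom with $0\le c_1\le\dots\le c_J\le1$. Put $u=\Phi y$ and $s_j^2=\E\|\Pi_ju\|^2$. There is a random variable $W\ge0$ such that, for all $\Gamma\in\Delta_m$,
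\[
\ip u{e(\Gamma)}\ge\ip uy-(1+\gamma)a\sum_j\|\Pi_ju\|-W,
\]
and
\[
\E W\le C\sum_js_j+C_\gamma Ja^2(\|b\|_\infty+h\sqrt J).
\]
For Gaussian shocks the last term can be omitted.
\end{lemma}

\begin{proof}
Fix $j$, and let $A=\Pi_j\Phi$, which is monotone. Set $\xi_{ii}=0$ for never-treated $i$. For $i\in\mathcal D_j$, the vector $u_{ij}=A(y-\xi_{ii})\in V_j$ is independent of $\eps_i$. Define
\[
\zeta_i=\frac{\ip{u_{ij}}{\xi_{ij}}}{\|u_{ij}\|+a\|u_{ij}\|_\infty/t_\gamma}.
\]
For Gaussian shocks, omit the second term of the denominator and the terms containing $U$ below. Conditioning on $u_{ij}$ gives $\E e^{a\zeta_i}\le e^{(1+\gamma)a^2/2}$ and $\E\zeta_i^4\le C$.

For an admissible column $w$, the entropy inequality gives
\[
a\sum_iw_i\zeta_i^+\le\sum_iw_i\log(|\mathcal D_j|w_i)+\log\Bigl(\frac1{|\mathcal D_j|}\sum_ie^{a\zeta_i^+}\Bigr).
\]
By Jensen's inequality, the first term is at most $\log(|\mathcal D_j|\sum_iw_i^2)\le a^2/2$. The average in the second term has mean at most $2e^{(1+\gamma)a^2/2}$. So $G_j=\max_w\sum_iw_i\zeta_i^+$ satisfies
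\begin{equation}\label{eq:G}
\Pr\{G_j>(1+\gamma)a+t\}\le2e^{-t},\qquad t\ge0 .
\end{equation}

Let $U=\max_{i,j}\|u_{ij}\|_\infty$. By (M2) and the sub-exponential maximal inequality, $(\E U^2)^{1/2}\le C(\|b\|_\infty+h\sqrt J)$. Since $\|u_{ij}\|\le\|\Pi_ju\|+\|A\xi_{ii}\|$,
\begin{equation}\label{eq:onecol}
\sum_iw_i\ip u{\xi_{ij}}\le\Bigl(\|\Pi_ju\|+\frac{aU}{t_\gamma}\Bigr)G_j
+\max_{i\in\mathcal D_j}\bigl\{\|A\xi_{ii}\|\,|\zeta_i|+|\ip{A\xi_{ii}}{\xi_{ij}}|\bigr\}.
\end{equation}
At most $J_j$ terms in the maximum are nonzero, and each has second moment at most $C\|A\|_F^2$. For the product, this follows from fourth moments. For $\ip{A\xi_{ii}}{\xi_{ij}}=\eps_i^\top P_i^\top AP_j\eps_i$, it follows from the variance bound and (M1), because $T_i\ne T_j$.

The maximum therefore has mean at most $C\sqrt{J_j}\|A\|_F$. This is at most $Cs_j$, since $x_g\ge J_jd_g$ for $g\le j$. Sum \eqref{eq:onecol} over $j$, and apply \eqref{eq:G} and Cauchy--Schwarz.
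\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $S=\rho+Ja$ and $r=r(x,a)$.

\paragraph{Step 1 (Concentration).}
The covariance $D$ of $y$ has $\|D\|\le J$ and $\tr D+\|b\|^2=\rho^2$. So for symmetric nonrandom $M$ with $\|M\|\le1$,
\begin{equation}\label{eq:quad}
\Var(y^\top My)\le CJ\rho^2 .
\end{equation}
Let $\hat x_j=\|B_jy\|^2$. Bounding a maximum by a root sum of squares gives
\[
\max_j\Bigl|\sum_{g\ge j}(\hat x_g-x_g)\Bigr|=O_p(J\rho)=o_p(S^2),
\]
because $a\to\infty$. Hence $\|y\|=\rho+o_p(S)$, and Lemma~\ref{lem:rec}(c) gives $r(\hat x,a)=r+o_p(S)$. Assumption~\ref{a:many} gives $\|y\|_\infty=o_p(J)$.

\paragraph{Step 2 (Upper bound).}
The claim is that $\|\hat e\|\le r+o_p(S)$. By passing to subsequences, it suffices to treat $\rho/(Ja)\to\infty$ and $\rho=O(Ja)$. In the first case uniform weights suffice, by \eqref{eq:unif} and $r\ge\rho-Ja$.

In the second case, apply Lemma~\ref{lem:rec}(a) to the realised $y$ with radius $a$. This gives $v_j$ with $\|y-\sum_jv_j\|=r+o_p(S)$. Fix a small $\eta>0$, put $n=\lceil\eta J\rceil$, and define
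\[
v_j'=\frac1n\sum_{g=j-n+1}^jv_g,\qquad\text{where }v_g=0\text{ for }g\le0 .
\]
Then $v_j'\in V_j$ and $\|v_j'\|\le a$. By \eqref{eq:partial} and (M2), $\max_j\|v_j'\|_\infty\le12\|y\|_\infty/n=o_p(1)$.

For $j\le J-n$ one has $d_j\le x_j/n$. Averaging over $J'\in\{J-2n+1,\dots,J-n\}$ shows that some such $J'$ satisfies
\[
\sum_{j\le J'}\frac{d_j}{J'-j+1}\le\frac{(1+\log J)\rho^2}{n^2}=O(ha^2).
\]
Apply (F) to the first $J'$ treated units, with targets $(1-\eta)v_j'$. Give the others uniform never-treated weights, which contribute $o_p(\rho)$ by \eqref{eq:unif}. Since
\[
\Bigl\|\sum_{j\le J}v_j-(1-\eta)\sum_{j\le J'}v_j'\Bigr\|\le4na,
\]
it follows that $\|\hat e\|\le r+4na+o_p(S)$. As $\eta$ is arbitrary, the claim holds.

\paragraph{Step 3 (Lower bound).}
Let $u=\Phi y$. By \eqref{eq:quad},
\[
\|u\|^2=r^2+o_p(S^2),\qquad\ip uy=\sum_jc_jx_j+o_p(S^2),
\]
and $\E\bigl|\|\Pi_ju\|-s_j\bigr|=o(S)$ uniformly in $j$.

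For fixed $\gamma$, the variable $W$ of Lemma~\ref{lem:dual} has mean at most $CJ\rho+o(J^2a^2)=o(S^2)$. Also $a\sum_js_j\le S^2$. Lemmas~\ref{lem:dual} and~\ref{lem:rec}(b), with $\gamma$ arbitrarily small, therefore give
\[
\ip u{\hat e}\ge r^2-o_p(S^2).
\]

\paragraph{Step 4 (Conclusion).}
By Steps 2 and 3,
\[
\|\hat e-u\|^2=\|\hat e\|^2-2\ip u{\hat e}+\|u\|^2=o_p(S^2).
\]
By \eqref{eq:unif}, $\|e^{\mathrm{DiD}}-y\|=o_p(\rho)$. This proves both displayed claims.

With a common window, only $x_1$ is nonzero, which gives the stated form of $\Phi$. If $\limsup\rho/(Ja)<1$, apply (F) with $v_j=y/J$. Its hypotheses hold with probability tending to one by Step 1, and because $\Lambda\le n_*\rho^2/J^2=O(n_*a^2)$.
\end{proof}

\subsection{Theorem \ref{thm:threshold}}

\begin{proof}
Here $y\sim N(0,D)$. The variables $\hat x_j=\|B_jy\|^2$ are therefore independent, and $\hat x_j$ is $J_j$ times a $\chi^2_{d_j}$ variable.

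\paragraph{Step 1 (Exact fit).}
Fix a small $\eta>0$ and a large $M$. Use $\E e^{t\chi_1^2}\le e^{t+2t^2}$ for $0\le t\le1/4$. Chernoff's bound with parameter $\eta/(4J_j)$ gives
\[
\Pr\Bigl\{\sum_{g\ge j}\hat x_g>(1+\eta)\sum_{g\ge j}x_g+MJ_j^{3/2}\Bigr\}\le e^{-\eta M\sqrt{J_j}/4}.
\]
The sum of these bounds over $j$ tends to zero as $M\to\infty$, uniformly in the design.

Put $x_j'=M\{J_j^{3/2}-(J_j-1)^{3/2}\}$. Its tail sums are $MJ_j^{3/2}$, and $\sum_jx_j'/J_j^2\le4M$. Outside the exceptional events, Lemma~\ref{lem:rec}(c) and (d) give
\[
\theta^*(\hat x)\le\theta^*\bigl((1+\eta)x+x'\bigr)\le\sqrt{1+\eta}\,a^*+2\sqrt M .
\]
If $\eta$ is small enough, this is eventually at most $(1-\eta)a$. Lemma~\ref{lem:rec}(d) also gives $\Lambda\le n_*(1+\log J)^2(a^*)^2$. Part (a) now follows from Lemma~\ref{lem:rec}(a) and (F).

\paragraph{Step 2 (No exact fit).}
Choose $\eta\in(0,1)$ such that eventually $\theta=(1+\eta)a<a^*$. Compute $\Phi$, $s_j$ and $\Omega$ from $(x,\theta)$, and put $u=\Phi y$. Then $\Omega\ge r(x,\theta)>0$. By Lemma~\ref{lem:rec}(b), $\E\ip uy\ge\theta\Omega$ and
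\[
\Var\ip uy=2\sum_jc_j^2J_jx_j\le\frac{2\Omega}\theta\,\E\ip uy\le\frac2{\theta^2}(\E\ip uy)^2 .
\]
Thus $\ip uy\ge(1+\eta-o_p(1))a\Omega$.

As a function of a standard Gaussian vector, $\|\Pi_ju\|$ has Lipschitz constant at most
\[
\max_{g\le j}c_g\sqrt{J_g}\le\frac{\Omega}{\theta J_j^{3/2}}.
\]
By the Gaussian Poincar\'e inequality, this also bounds its standard deviation. Its mean is at most $s_j$. Summing over $j$ gives $\sum_j\|\Pi_ju\|\le\Omega+O_p(\Omega/\theta)$.

Apply Lemma~\ref{lem:dual} with $\gamma=\eta/2$, for which $W=O_p(\Omega)$. Uniformly in $\Gamma$,
\[
\ip u{e(\Gamma)}\ge(\eta/2-o_p(1))\,a\Omega .
\]
The right side is positive with probability tending to one, which proves (b).
\end{proof}

\subsection{Corollaries \ref{cor:ratio} and \ref{cor:sep}}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For a treated donor $i\in\mathcal D_j$, $\E\ip y{\xi_{ij}}=\tr(X_i^\top X_j)\le0$. For a never-treated donor this expectation is zero. Hence $\E\|e(\Gamma)\|^2\ge\rho^2$ for every fixed $\Gamma$. By \eqref{eq:unif}, uniform weights attain $\rho^2(1+o(1))$.

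Since $\rho^2=J(L-1)$, one has $Ja/\rho\to\sqrt\omega$. For $\omega<\infty$, Theorem~\ref{thm:law} gives $\|\hat e\|/\rho\to(1-\sqrt\omega)_+$ in probability. For $\omega>1$, including $\omega=\infty$, it gives exact fit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
A product of two shocks has $p$th-moment norm at most $Cp^2$. By the Marcinkiewicz--Zygmund inequality, each variable $\ip{\xi_{ij}}{\xi_{i'j}}/L_j-1\{i=i'\}$ has $p$th-moment norm at most $Cp^{5/2}/\sqrt{L_j}$ for $p\ge2$. There are at most $N^3$ such variables. Taking $p=\max(2,h)$ shows that their largest absolute value is $o_p(1)$. Consequently, uniformly in $\Gamma$,
\[
\qs^{\,2}(\Gamma)=1+J^{-1}\|\Gamma\|_F^2+o_p(1).
\]
Now replace $m$ by $ma$. This changes $a^2$ to $a^2-2\log a$, and so preserves the hypotheses for exact fit. The resulting weights lie in $\Delta_m$ and have $J^{-1}\|\Gamma\|_F^2\le1/a\to0$.
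\end{proof}

\subsection{Example \ref{ex:even}}

\begin{proof}
Here $x_1=\ell_0J^2$ and $x_j=sJ_j$ for $j\ge2$. Let $f(z)=z+s/(2z)$ and $A=\min_{z\ge\sqrt{\ell_0}}f(z)$, attained at $z_*$. The stated expression is $A^2$.

First take $\theta=A$. Then $r_1\le z_*(J-1)$. The inequality $\sqrt{z_*^2n^2+sn}\le z_*n+s/(2z_*)$ and induction give $r_j\le z_*(J-j)$ for all $j$. So $a^*\le A$.

Next take $\theta=(1-\eta)A$, and put $z_j=r_j/(J-j)$ for $j<J$. For $2\le j<J$, write $n=J_j$ and $z'=(z_{j-1}^2+s/n)^{1/2}$. Since $r_j\ge nz'-\theta$ and $n(z'-z_{j-1})\ge s/(2z')$,
\[
(n-1)(z_j-z_{j-1})\ge(1-1/n)f(z')-\theta .
\]
Moreover $f(z)\ge(1-2/J)A$ for all positive $z\ge z_1$. If $\ell_0\le s/2$, this holds because $A$ is the global minimum of $f$. Otherwise $A\le2\sqrt{\ell_0}$, so $z_1\ge(1-2/J)\sqrt{\ell_0}$, and one uses $f(z)\ge tf(z/t)$ with $t=1-2/J$.

Therefore, if $J\ge8/\eta$, then $z_j$ increases by at least $\eta A/(2n)$ at each step with $n\ge4/\eta$. The harmonic series diverges, so some $z_j$ exceeds $\theta$ once $J$ exceeds a constant depending only on $\eta$. Then $r_J\ge r_j-\theta(J-j)>0$, and $a^*\ge(1-\eta)A$.
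\end{proof}

\end{document}
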